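# Adaptive Regularization in Any Dimension: Exact Risk for Heteroskedastic, Imbalanced and Overparameterized Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Rare inputs and uncertain labels call for regularization that varies across the input space. Cao et al. (2021) derived a rule for it from the asymptotic error of a gradient-penalized classifier with one input variable and two classes. We determine this error, with exact constants, in every dimension $d$ and for any number of classes. Our models use cosine features and may have polynomially more parameters than samples. The error contains a term that the one-dimensional theory does not see: each training label raises a small spike in the fit, and cross-entropy converts the spikes into a systematic bias. With $n$ samples, this bias takes over at $n^{12/7}$ parameters when $d=3$, and at $n^{5d/(5d-4)}$ parameters when $d\ge4$. We derive the optimal local strength on both sides of the threshold. We also show that the one-dimensional formula needs a boundary condition, and find the exact error when that condition fails.

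## 1 Introduction

A classifier rarely has the same amount of information everywhere. Some regions contain few examples, and the uncertainty of the labels changes from place to place. Heteroskedastic adaptive regularization (HAR; Cao et al., 2021) responds by penalizing the gradient at an example $x$ with strength $I(x)^{3/5}q(x)^{-2/5}$, where $I$ is the conditional label variance and $q$ is the input density. The exponents come from a theorem on binary classification over an interval. Their use with multi-dimensional inputs and overparameterized models is, as those authors point out, heuristic.

There is a real obstacle to extending the theorem. For $d\ge2$, a narrow spike can have arbitrarily small gradient penalty, so an unrestricted model fits every label at almost no cost. The error must therefore depend on the width of the model. Existing results bound it from above (Xu & Yang, 2026), or expand it with a remainder that is too large when the spikes matter (Section 4).

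We compute the effect of the spikes. Let $\gamma$ denote the scale of a training point's influence on its own fitted value. The spikes have height of order $\gamma$ and mean zero, but they leave a bias of order $\gamma^2$ throughout the input space. For two classes, this bias is in the direction of overconfidence.

Our contributions are as follows. (i) We prove an exact asymptotic formula for the expected error in any dimension, for any number of classes, including overparameterized models (Theorem 1). (ii) We determine the error without any boundary condition, which corrects the theorem of Cao et al. in its own setting (Theorem 2). (iii) We find the optimal local strength, whose exponents stop changing at $d=4$ and change again at a critical width (Corollary 2). (iv) We give matching upper and lower bounds on the error as a function of width (Corollary 3).

## 2 Adaptive Regularization in Arbitrary Dimension

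### 2.1 Backgrounds

**The one-dimensional formula.** Consider logistic regression on $[0,1]$ with true logit $f^\star$, penalty $\frac\lambda2\int\rho\,(f')^2$ and $\lambda\asymp n^{-2/5}$. Put $r=1/(qI)$. Theorem 1 of Cao et al. (2021) asserts that, for $f^\star,q,I$ in the Sobolev space $H^2$, the mean squared error is asymptotic to

$$
\int_0^1\lambda^2r^2\big[(\rho f^{\star\prime})'\big]^2+\frac{r^{1/2}\rho^{-1/2}}{4n\sqrt\lambda}\,dx. \tag{1}
$$

The printed statement has a minus sign in $r$ and omits the factor $1/(n\sqrt\lambda)$. Formula (1) is the reading that agrees with its least squares predecessor (Wang et al., 2013, Eq. 13). Our proofs use neither result.

**Models of growing width.** Let $\mathcal X=[0,1]^d$, $\psi_0=1$, $\psi_l(t)=\sqrt2\cos(\pi lt)$ and $\phi_k(x)=\prod_j\psi_{k_j}(x_j)$. For $\mathcal K=\{0,\dots,M\}^d$, our model is

$$
V=\Big\{\sum_{k\in\mathcal K}v_k\phi_k:\ v_k\in\mathbb R^m\Big\},
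$$

and its width is $N=(M+1)^d$. When $d=1$ we also allow $M=\infty$, meaning $V=H^1$.

**Two effective dimensions.** Define

$$
\omega_k=\frac1{1+\lambda\pi^2|k|^2},\qquad D_p=\sum_{k\in\mathcal K}\omega_k^p\quad(p=1,2),\qquad \gamma=\frac{D_1}n,\qquad \eta=\frac{D_2}n .
$$

The number $\gamma$ is the scale of the leverage, and $\eta$ is the scale of the variance. They are comparable when $d=1$. In higher dimensions $\gamma$ can be far larger.

### 2.2 Heteroskedastic Nonparametric Classification on Multi-Dimensional Data

Encode $m+1$ classes by a set $\mathcal Y\subset\mathbb R^m$ of affinely independent points. We observe i.i.d. pairs $(x_i,y_i)$, with input density $q$ and

$$
\Pr[Y=y\mid X=x]=e^{-\ell(f^\star(x),y)},\qquad \ell(a,y)=A(a)-a^\top y,\qquad A(a)=\log\sum_{y\in\mathcal Y}e^{a^\top y}.
$$

This is the softmax model, and $\mathcal Y=\{0,1\}$ gives logistic regression. Write $I(x)=\nabla^2A(f^\star(x))=\operatorname{Cov}(Y\mid X=x)$ and $J=qI$. These matrices are positive definite.

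We allow a weight $\rho$ on the penalty and a weight $w$ on the loss:

$$
\hat f=\operatorname*{argmin}_{f\in V,\ \|f\|_\infty\le B}L(f),\qquad L(f)=\frac1n\sum_{i=1}^nw(x_i)\,\ell(f(x_i),y_i)+\frac\lambda2\int\rho\,|\nabla f|^2 . \tag{2}
$$

We call $\theta=\rho/w$ the *local strength*. With $\|\cdot\|$ the $L^2(\mathcal X)$ norm, the test metric is the balanced error $\operatorname{MSE}(\hat f)=\mathbb E\|\hat f-f^\star\|^2$.

The bound $B$ makes this expectation well defined. Without it, there is no minimizer on the event that all labels agree. The value of $B$ does not enter our formulas. In the setting of (1), the constraint is inactive with probability tending to one (Appendix A.5).

**Assumption 1.** The functions $q,w,\rho,f^\star$ are fixed and continuous on $\mathcal X$. Moreover, $q,w,\rho$ are positive, $\rho$ is Lipschitz, $f^\star\in H^2$, and $B>\|f^\star\|_\infty$.

**Assumption 2.** As $n\to\infty$, we have $\lambda\to0$, $\liminf\lambda M^2>0$ and $\gamma\log n\to0$. If $d\ge2$, then $M$ grows at most polynomially in $n$.

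For $d\ge3$, Assumption 2 permits any width $n^\beta$ with $0<\beta<d/(d-2)$, for suitable $\lambda$. Define

$$
b_1=(wJ)^{-1}\operatorname{div}(\rho\nabla f^\star),\qquad b_2=\frac b{\theta^2},\qquad b=-\frac14\,I^{-1}\,\nabla_a\|\nabla^2A(a)\|_F^2\Big|_{a=f^\star},
$$

$$
\mathcal V_n=\frac1n\int\sum_{k\in\mathcal K}\operatorname{tr}\Big[J\big(J+\lambda\pi^2\theta|k|^2\,\mathrm{Id}\big)^{-2}\Big]dx\ \asymp\ \eta .
$$

Let $\partial_\nu$ denote the outward normal derivative. The proofs of the next two theorems are in Appendix A.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and $\partial_\nu f^\star=0$ on $\partial\mathcal X$. Then*

$$
\operatorname{MSE}(\hat f)=\big\|\lambda b_1+\gamma^2b_2\big\|^2+\mathcal V_n+o(\lambda^2+\gamma^4+\eta).
$$

The term $\lambda b_1$ is the smoothing bias and $\mathcal V_n$ is the variance. We call $\gamma^2b_2$ the *spike bias*. For two classes, with $p(x)=\Pr[Y=1\mid X=x]$,

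$$
b=I\,(p-\tfrac12),
$$

so the spike bias moves the predicted probability away from $1/2$.

The intuition is as follows. At $x_i$, the fit is a smooth function plus a spike of size about $(\gamma/\theta)(y_i-p(x_i))$. The spikes average to zero, but after passing through the nonlinear softmax they do not. The smooth part shifts to compensate, and test points see this shift.

The next theorem removes the boundary condition.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold and $\lambda M^2\to\infty$. Then*

$$
\operatorname{MSE}(\hat f)=\frac{\lambda^{3/2}}2\int_{\partial\mathcal X}\theta^{3/2}\,(\partial_\nu f^\star)^\top J^{-3/2}\,\partial_\nu f^\star\,dS+\gamma^4\|b_2\|^2+\mathcal V_n+o(\lambda^{3/2}+\gamma^4+\eta).
$$

*For $d=1$, the boundary integral is a sum over the two endpoints.*

**Relation to the one-dimensional formula.** Take $d=m=1$, $w=1$, $M=\infty$ and $\lambda\asymp n^{-2/5}$. If $f^{\star\prime}(0)=f^{\star\prime}(1)=0$, then Theorem 1 and Corollary 1 below give (1) in expectation, with $q$ merely continuous. Otherwise, Theorem 2 shows that the error has order $n^{-3/5}$, whereas (1) has order $n^{-4/5}$. The boundary condition is therefore necessary for (1).

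### 2.3 Choosing the Regularization Strength

The variance simplifies once the model resolves scales finer than $\sqrt\lambda$. Put $\bar d=\min(d,4)$. All corollaries are proved in Appendix B.

**Corollary 1.** *Suppose Assumptions 1 and 2 hold and $\lambda M^2\to\infty$. Then*

$$
\mathcal V_n\sim\eta\int\theta^{-\bar d/2}\operatorname{tr}J^{\bar d/2-1}\,dx .
$$

*With $c_{d,s}=\pi^{-s}\int_{[0,1]^d}|t|^{-s}dt$, the effective dimensions are asymptotic to the following values.*

| $d$ | $D_1=n\gamma$ | $D_2=n\eta$ |
|---|---|---|
| $1$ | $1/(2\sqrt\lambda)$ | $1/(4\sqrt\lambda)$ |
| $2$ | $\log(\lambda M^2)/(4\pi\lambda)$ | $1/(4\pi\lambda)$ |
| $3$ | $c_{3,2}M/\lambda$ | $1/(8\pi\lambda^{3/2})$ |
| $4$ | $c_{4,2}M^2/\lambda$ | $\log(\lambda M^2)/(16\pi^2\lambda^2)$ |
| $\ge5$ | $c_{d,2}M^{d-2}/\lambda$ | $c_{d,4}M^{d-4}/\lambda^2$ |

The variance and the spike bias depend on the two weights only through $\theta$. The smoothing bias does not. Taking $w=1$ and $\rho=\theta$ gives

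$$
b_1=J^{-1}(\theta\Delta f^\star+\nabla\theta\cdot\nabla f^\star),
$$

and the derivation of HAR discards the second summand. Taking $\rho=1$ and $w=1/\theta$ removes that summand exactly. In this form we can optimize without approximation.

**Corollary 2.** *In Theorem 1, let $\rho=1$, $w=1/\theta$ and $\lambda M^2\to\infty$, and put $b_0=J^{-1}\Delta f^\star$. In each case below, with $0<\kappa<\infty$,*

$$
\lambda^{-2}\operatorname{MSE}(\hat f)\to\int\Phi(x,\theta(x))\,dx .
$$

*The infimum of this limit over positive continuous $\theta$ equals $\int\inf_{t>0}\Phi(x,t)\,dx$.*

*(i) If $\gamma^2=o(\lambda)$ and $\eta/\lambda^2\to\kappa$, then $\Phi(x,t)=t^2|b_0|^2+\kappa t^{-\bar d/2}\operatorname{tr}J^{\bar d/2-1}$. Where $b_0\ne0$, its minimizer is*

$$
\theta^\star=\left(\frac{\kappa\bar d\,\operatorname{tr}J^{\bar d/2-1}}{4|b_0|^2}\right)^{2/(4+\bar d)}.
$$

*(ii) If $\eta=o(\lambda^2)$ and $\gamma^2/\lambda\to\kappa$, then $\Phi(x,t)=|tb_0+\kappa t^{-2}b|^2$. Where $b_0$ and $b$ are nonzero and form an angle $\alpha$, its minimizer is*

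$$
\theta^\star=\left(\frac{\kappa|b|}{|b_0|}\cdot\frac{\cos\alpha+\sqrt{8+\cos^2\alpha}}2\right)^{1/3}.
$$

*The second fraction lies in $[1,2]$.*

To compare with HAR, take two classes and consider the per-example strength $\tau=\theta^\star/q$. Suppressing the curvature factor, as Cao et al. do, gives the following rules.

| Regime | $\tau$ is proportional to |
|---|---|
| (i), $d=1$ | $I^{3/5}q^{-2/5}$ (the HAR rule) |
| (i), $d=2$ | $I^{2/3}q^{-1/3}$ |
| (i), $d=3$ | $I^{5/7}q^{-2/7}$ |
| (i), every $d\ge4$ | $I^{3/4}q^{-1/4}$ |
| (ii) | $\lvert2p-1\rvert^{1/3}I^{2/3}q^{-2/3}$, within a factor $2^{1/3}$ |

Rare examples receive stronger regularization in every regime. The dependence on rarity is steepest when the spike bias dominates.

## 3 The Effect of Width

If $M\asymp n^{1/(d+4)}$ and $\lambda\asymp M^{-2}$, Theorem 1 gives error of order $n^{-4/(d+4)}$ in every dimension. This is the classical optimal rate for two derivatives (Stone, 1982). The next result gives the exact order for wider models.

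**Corollary 3.** *Suppose Assumption 1 holds, $\partial_\nu f^\star=0$, and $b_1,b_2$ are linearly independent in $L^2$. Let $N\asymp n^\beta$ with $\beta>d/(d+4)$, and with $\beta<d/(d-2)$ if $d\ge3$. Define $R_n$ by the table below. Every sequence $\lambda$ satisfying Assumption 2 has $\operatorname{MSE}(\hat f)\gtrsim R_n$. The choice $\lambda=R_n^{1/2}$ satisfies Assumption 2 and has $\operatorname{MSE}(\hat f)\asymp R_n$.*

| $d$ | $R_n$ | Critical $\beta$ |
|---|---|---|
| $1,2$ | $n^{-4/(d+4)}$ | none |
| $3$ | $\max\{n^{-4/7},\,(M/n)^{4/3}\}$ | $12/7$ |
| $4$ | $\max\{(n^{-1}\log n)^{1/2},\,(M^2/n)^{4/3}\}$ | $5/4$ |
| $\ge5$ | $\max\{(M^{d-4}/n)^{1/2},\,(M^{d-2}/n)^{4/3}\}$ | $5d/(5d-4)$ |

The last column is the exponent beyond which the second entry of the maximum dominates. It always exceeds one, so nothing special happens at $N=n$.

For example, take $d=3$ and $\lambda\asymp n^{-2/7}$. Then $\gamma^2/\lambda\asymp(N/n^{12/7})^{2/3}$. For $N\ll n^{12/7}$, the width does not affect even the leading constant of the error. For $N\gg n^{12/7}$, within the range of Assumption 2, the spike bias is the entire leading error.

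## 4 Related Work

**Adaptive smoothing in one dimension.** Pintore et al. (2006) and Wang et al. (2013) study splines with a varying penalty. Shang & Cheng (2013) give a functional Bahadur representation for likelihood-based splines. Cao et al. (2021), whose theorem we extend, combine these lines. Boundary bias of splines is classical (Rice & Rosenblatt, 1983). Moving the local weight from the penalty to the observations appears in Davies & Meise (2008).

**Gradient penalties in several dimensions.** The degeneracy caused by spikes is well known; see Nadler et al. (2009). Green et al. (2021) prove upper bounds for graph Laplacian smoothing with square loss. Their analysis also involves a sum like $D_2$ and a transition at $d=4$. Huang & Su (2021) give rates for penalized splines with general likelihoods.

The closest recent work is Xu & Yang (2026). They treat gradient-penalized convex losses, including the logistic loss, with the penalty evaluated at sampled inputs. Under a Neumann condition, they obtain upper bounds that are minimax up to logarithms, on bounded sieves of dimension at most $n$. Our results give exact constants, lower bounds for the estimator, and widths beyond $n$.

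**Likelihood expansions.** The bias of maximum likelihood in fixed-dimensional generalized linear models is classical (Cordeiro & McCullagh, 1991). Spokoiny (2024) gives finite-sample expansions and sharp risk bounds for penalized likelihood when the noise enters linearly, as in fixed-design logistic regression. In their basic form, his third- and fourth-order remainders scale as $\gamma$ and $\gamma^{3/2}$ in our notation. Identifying the spike bias requires accuracy beyond $\gamma^2$.

**Overparameterization.** Separating a point's influence on itself from that of the other points is the leave-one-out idea of El Karoui et al. (2013). Sur & Candès (2019) use it to explain inflated logistic coefficients in proportional dimension. Liang & Rakhlin (2020) and Haas et al. (2023) study the implicit regularization supplied by high-frequency or spiky kernel components under square loss. Our proof draws on these ideas, together with coefficient freezing and Aubin–Nitsche duality from elliptic theory. To our knowledge, the resulting risk formula and its width thresholds are new.

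## 5 Conclusion

The error of adaptive gradient regularization can be computed exactly in any fixed dimension, well into the overparameterized range. The one-dimensional rule is the first member of a family, and sufficiently wide models require a different rule.

Our results concern fixed cosine features and the integrated penalty. They do not cover learned features, a penalty evaluated only at training points, or the regime where $\gamma\log n$ fails to vanish. The optimal strengths depend on the unknown distribution, and we do not analyze their estimation.

## A Proofs of Theorems 1 and 2

Both theorems follow from one general statement. Throughout, $n$ is large, and $c,C$ depend only on the fixed objects in Assumptions 1 and 2. For $u,v\in H^1$, put

$$
\mathcal Q(u,v)=\int w\,u^\top Jv+\lambda\int\rho\,\nabla u\cdot\nabla v,\qquad
\|v\|_\lambda^2=\|v\|^2+\lambda\|\nabla v\|^2=\sum_k\omega_k^{-1}|v_k|^2 .
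$$

Here $v_k$ are the cosine coefficients of $v$, and $\mathcal Q(v,v)\asymp\|v\|_\lambda^2$. Write $\|\cdot\|_*$ for the dual norm of $(V,\|\cdot\|_\lambda)$, which is a Hilbert norm. Write $\|v\|_n^2=n^{-1}\sum_i|v(x_i)|^2$.

**Proposition 1.** *Suppose Assumptions 1 and 2 hold. Let $F=F_n\in V$ be deterministic, put $u=F-f^\star$, and suppose $\|u\|_\infty\to0$. Define $s=\|u\|+\gamma^2+\sqrt\eta$ and, for $v\in V$,*

$$
\mathcal R(v)=\mathcal Q(u,v)+\lambda\int\rho\,\nabla f^\star\cdot\nabla v-\gamma^2\int w\,b_2^\top Jv .
$$

*Then, with $C$ independent of the sequence $F_n$,*

$$
\Big|\operatorname{MSE}(\hat f)^{1/2}-\big(\|u\|^2+\mathcal V_n\big)^{1/2}\Big|\le C\|\mathcal R\|_*+o(s).
$$

The plan is to add to $F$ a noise term corrected for self-influence, and to show that the gradient of $L$ nearly vanishes at the sum. Convexity then forces $\hat f$ to be close to it.

We begin with some elementary bounds. The weight $\omega_k$ decreases in each $k_j$. Moving $k_j$ from $0$ to any integer at most $c\lambda^{-1/2}\le M$ changes it by a bounded factor. Hence, for all $j,l$ and $p=1,2$,

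$$
\sum_{k\in\mathcal K:\,k_j=l}\omega_k^p\le C\sqrt\lambda\,D_p . \tag{3}
$$

Also $D_1\ge D_2\ge c\lambda^{-d/2}$, so $\lambda\ge n^{-2}$ and $n^{-1}\le\eta\le\gamma$. Since the $\phi_k$ are uniformly bounded, Cauchy–Schwarz gives

$$
\|v\|_\infty^2\le CD_1\|v\|_\lambda^2,\qquad \|v\|_\infty^2\le CD_2\sum_k\omega_k^{-2}|v_k|^2\qquad(v\in V). \tag{4}
$$

### A.1 Kernel estimates

Let $G$ be the matrix-valued reproducing kernel of $(V,\mathcal Q)$. Thus $G(\cdot,x)\alpha\in V$ and $\mathcal Q(G(\cdot,x)\alpha,v)=\alpha^\top v(x)$ for $\alpha\in\mathbb R^m$ and $v\in V$. It satisfies $G(z,x)=G(x,z)^\top$.

**Lemma 1.**

*(a) Uniformly in $x$ and $z$, we have $|G(z,x)|\le CD_1$, $\|G(\cdot,x)\|_\lambda^2\le CD_1$ and $\|G(\cdot,x)\|^2\le CD_2$.*

*(b) $\big(\int|G(x,x)-D_1\rho(x)^{-1}\mathrm{Id}|^2dx\big)^{1/2}\le CD_2+o(D_1)$.*

*(c) $n^{-1}\iint w(x)^2\operatorname{tr}[G(z,x)J(x)G(z,x)^\top]\,dz\,dx=\mathcal V_n+o(\eta)$.*

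*Proof.* Fix $x$ and a unit vector $\alpha$, and put $g=G(\cdot,x)\alpha$.

**Step 1: regularity.** We have $\|g\|_\lambda^2\le C|g(x)|$, so (4) gives the first two bounds in (a).

For $\varphi\in L^2$, let $h\in V$ solve $\mathcal Q(h,v)=\int\varphi^\top v$ for all $v\in V$. Then $\|h\|_\lambda\le C\|\varphi\|$. If $M<\infty$, then $\partial_\nu h=0$ and $\Delta h\in V$. Taking $v=-\lambda\Delta h$ and integrating by parts gives

$$
\lambda^2\int\rho|\Delta h|^2=\int\big(wJh-\varphi-\lambda\nabla\rho\cdot\nabla h\big)^\top\lambda\Delta h .
$$

If $d=1$ and $M=\infty$, the same identity follows from the equation $wJh-\lambda(\rho h')'=\varphi$, which holds with $h'(0)=h'(1)=0$. In either case,

$$
\|h\|+\sqrt\lambda\|\nabla h\|+\lambda\|\Delta h\|\le C\|\varphi\| . \tag{5}
$$

Thus $\sum_k\omega_k^{-2}|h_k|^2\le C\|\varphi\|^2$. By (4),

$$
\Big|\int\varphi^\top g\Big|=|\mathcal Q(h,g)|=|\alpha^\top h(x)|\le C\sqrt{D_2}\,\|\varphi\| .
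$$

This completes (a).

**Step 2: the frozen kernel is localized.** Let $\mathcal Q_x$ be $\mathcal Q$ with its coefficients frozen at $x$. Put

$$
S_k=\big(w(x)J(x)+\lambda\pi^2\rho(x)|k|^2\mathrm{Id}\big)^{-1}\quad(k\in\mathcal K),
$$

and $S_k=0$ for $k\notin\mathcal K$. Then $|S_k|\le C\omega_k$. The function $g_0=\sum_kS_k\alpha\,\phi_k(x)\phi_k$ satisfies $\mathcal Q_x(g_0,v)=\alpha^\top v(x)$ on $V$. Moreover, $\|g_0\|^2\le CD_2$ and $\|g_0\|_\lambda^2\le CD_1$.

Let $\chi_j(z)=\cos\pi x_j-\cos\pi z_j$. We have $\cos(\pi t)\psi_l=\sigma_l\psi_{l+1}+\sigma_{l-1}\psi_{l-1}$, where $\sigma_{-1}=0$, $\sigma_0=2^{-1/2}$ and $\sigma_l=1/2$ for $l\ge1$. Summation by parts yields the Christoffel–Darboux identity

$$
\chi_j(z)g_0(z)=\sum_{k\in\mathcal K}\sigma_{k_j}(S_k-S_{k+e_j})\alpha\,\big[\phi_{k+e_j}(x)\phi_k(z)-\phi_k(x)\phi_{k+e_j}(z)\big].
$$

If $k_j<M$, the resolvent identity gives

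$$
|S_k-S_{k+e_j}|\le C\lambda(2k_j+1)\omega_k^2\le C\sqrt\lambda\,\omega_k .
$$

The terms with $k_j=M$ are controlled by (3). Orthogonality and $\omega_{k+e_j}\asymp\omega_k$ therefore give

$$
\|\chi_jg_0\|^2\le C\sqrt\lambda\,D_2,\qquad \|\chi_jg_0\|_\lambda^2\le C\sqrt\lambda\,D_1 .
$$

By the product rule, also $\lambda\|\chi_j\nabla g_0\|^2\le C\sqrt\lambda\,D_1$.

For any continuous function $H$ and any $\varepsilon>0$, compactness gives $|H(z)-H(x)|\le\varepsilon+C_\varepsilon\sum_j|\chi_j(z)|$ for all $x,z$. Consequently, uniformly in $x$,

$$
\big\||H-H(x)|\,g_0\big\|^2=o(D_2),\qquad \lambda\big\||H-H(x)|\,\nabla g_0\big\|^2=o(D_1). \tag{6}
$$

**Step 3: comparison.** For $v\in V$,

$$
\mathcal Q(g-g_0,v)=(\mathcal Q_x-\mathcal Q)(g_0,v).
$$

Taking $v=g-g_0$ and using (6) gives $\|g-g_0\|_\lambda^2=o(D_1)$. Taking $v=h$ from Step 1 and integrating by parts gives

$$
\int\varphi^\top(g-g_0)=\int g_0^\top\Big[\big(w(x)J(x)-wJ\big)h-\lambda(\rho(x)-\rho)\Delta h+\lambda\nabla\rho\cdot\nabla h\Big].
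$$

By (5) and (6), this is $o(\sqrt{D_2})\|\varphi\|$. Together with (4), we obtain, uniformly in $x$ and $\alpha$,

$$
|g(x)-g_0(x)|=o(D_1),\qquad \|g-g_0\|^2=o(D_2). \tag{7}
$$

**Step 4: averaging.** Suppose $0\le t_k\le C\omega_k^p$ is nonincreasing in each coordinate on $\mathcal K$. Write

$$
\phi_k(x)^2-1=\sum_j\big(\psi_{k_j}(x_j)^2-1\big)\prod_{i>j}\psi_{k_i}(x_i)^2 .
$$

For $l\ge1$ we have $\psi_l(x_j)^2-1=\cos2\pi lx_j$, whose partial sums are bounded when $0<x_j<1$. Abel summation in $k_j$ and (3) give, for interior $x$,

$$
\Big|\sum_{k\in\mathcal K}t_k\big(\phi_k(x)^2-1\big)\Big|\le C_x\sqrt\lambda\,D_p .
$$

The left side is always at most $CD_p$. By dominated convergence, it is $o(D_p)$ in $L^2(dx)$, even if $t_k$ depends on $x$.

For (b), note that $S_k^{-1}-\rho(x)\omega_k^{-1}\mathrm{Id}$ is bounded, so $|S_k-\rho(x)^{-1}\omega_k\mathrm{Id}|\le C\omega_k^2$. Use the first part of (7), and average with $t_k=\omega_k$.

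For (c), the second part of (7) allows us to replace $G$ by the frozen kernel. The integral over $z$ is then $\sum_kt_k\phi_k(x)^2$, where

$$
t_k=w^2\operatorname{tr}[S_kJS_k]=\operatorname{tr}\big[J(J+\lambda\pi^2\theta|k|^2\mathrm{Id})^{-2}\big].
$$

These numbers are nonincreasing in each coordinate and bounded by $C\omega_k^2$. Averaging finishes the proof. ∎

### A.2 Proof of Proposition 1

**Step 1: the comparison function.** A subscript $i$ on a function denotes evaluation at $x_i$. Put

$$
\epsilon_i=y_i-\nabla A(f^\star_i),\qquad \Gamma(x)=\frac{w(x)G(x,x)}n,\qquad \xi_i=(\mathrm{Id}-I_i\Gamma_i)\epsilon_i,
$$

$$
Z=\frac1n\sum_iw_i\,G(\cdot,x_i)\xi_i,\qquad \tilde f=F+Z .
$$

Then $|\Gamma|\le C\gamma$. The $\xi_i$ are bounded, with $\mathbb E[\xi_i\mid x_i]=0$ and $\operatorname{Cov}(\xi_i\mid x_i)=I_i+O(\gamma)$. Lemma 1(a,c) gives $\mathbb E\|Z\|^2=\mathcal V_n+o(\eta)$. Since $\mathbb EZ=0$,

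$$
\mathbb E\|\tilde f-f^\star\|^2=\|u\|^2+\mathcal V_n+o(\eta). \tag{8}
$$

Let $Z^{(i)}$ be $Z$ without its $i$th summand, and put $t_i=u_i+Z^{(i)}(x_i)$. Then

$$
\tilde f_i=f^\star_i+\Gamma_i\xi_i+t_i,\qquad \mathbb E|t_i|^2\le C(\|u\|^2+\eta). \tag{9}
$$

The moment bound follows by conditioning on $x_i$ and using Lemma 1(a).

**Step 2: a good event.** We claim that, on an event $\mathcal G$ of probability $1-O(n^{-3})$,

$$
\|v\|_n^2+\lambda\|\nabla v\|^2\asymp\|v\|_\lambda^2\ \text{ for all }v\in V,\qquad \|Z\|_\infty\le C\sqrt{\gamma\log n}. \tag{10}
$$

We use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) in the following form. Let $W_i$ be independent positive semidefinite matrices of size $N'$, with $\|W_i\|_{\rm op}\le L_0$ and $\sum_i\mathbb EW_i=\mathrm{Id}$. Then $\frac12\mathrm{Id}\preceq\sum_iW_i\preceq\frac32\mathrm{Id}$, except with probability at most $2N'e^{-1/(10L_0)}$.

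Apply this to the quadratic forms $n^{-1}(|v(x_i)|^2+\lambda\|\nabla v\|^2)$, in a basis orthonormal for $\int q|v|^2+\lambda\|\nabla v\|^2$. By (4), we may take $L_0=C\gamma$. Since $\gamma\log n\to0$, this proves the first claim when $M$ is at most polynomial in $n$.

If $d=1$ and $M>n^3$, apply it to the frequencies at most $n^3$. The remaining part of $v$ has squared supremum norm at most

$$
C\|v\|_\lambda^2\sum_{k>n^3}\omega_k\le\frac{C\|v\|_\lambda^2}{\lambda n^3}\le\frac{C\|v\|_\lambda^2}n .
$$

The two parts are orthogonal for $\|\nabla\cdot\|$, so the first claim follows in this case too.

For fixed $x$, the summands of $Z(x)$ are independent and centered. They are bounded by $C\gamma$ and have total variance at most $C\eta\le C\gamma$. Bernstein's inequality gives $|Z(x)|\le C\sqrt{\gamma\log n}$, except with a probability that is any prescribed negative power of $n$.

To make this uniform, note that every $v\in V$ satisfies

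$$
|v(x)-v(x')|\le n^C|x-x'|^{1/2}\|v\|_\lambda .
$$

This follows by differentiating the cosine series for polynomial $M$, and from $\lambda\ge n^{-2}$ when $d=1$. Also $\|Z\|_\lambda^2\le CD_1\le Cn$. A union bound over a grid of polynomial size proves the second claim.

**Step 3: reduction to the gradient.** On $\mathcal G$ we have $\|\tilde f-f^\star\|_\infty=o(1)$, so $\tilde f$ is feasible in (2). Put $\delta=\hat f-\tilde f$. Optimality gives $L'(\hat f)[\delta]\le0$. Since $\nabla^2A\succeq c\,\mathrm{Id}$ on $\{|a|\le B\}$, (10) implies

$$
c\|\delta\|_\lambda^2\le\big(L'(\hat f)-L'(\tilde f)\big)[\delta]\le-L'(\tilde f)[\delta].
$$

Therefore

$$
\|\delta\|_\lambda\le C\|L'(\tilde f)\|_*\quad\text{on }\mathcal G. \tag{11}
$$

**Step 4: expansion of the gradient.** The reproducing property gives

$$
\lambda\int\rho\,\nabla Z\cdot\nabla v=\frac1n\sum_iw_i\xi_i^\top v_i-\int wZ^\top Jv .
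$$

Hence

$$
L'(\tilde f)[v]=\frac1n\sum_iw_i\big(\nabla A(\tilde f_i)-y_i+\xi_i\big)^\top v_i-\int wZ^\top Jv+\lambda\int\rho\,\nabla F\cdot\nabla v .
$$

Let $T=\nabla^3A(f^\star)$, viewed as a vector-valued bilinear form. The derivatives of $A$ of each positive order are bounded, and our choice of $\xi_i$ gives

$$
\xi_i+I_i\Gamma_i\xi_i-\epsilon_i=-(I_i\Gamma_i)^2\epsilon_i .
$$

Taylor expansion using (9) therefore yields

$$
\nabla A(\tilde f_i)-y_i+\xi_i=\zeta_i+I_iZ^{(i)}(x_i)+r_i,
$$

where

$$
\zeta_i=I_iu_i-(I_i\Gamma_i)^2\epsilon_i+\tfrac12T_i[\Gamma_i\epsilon_i,\Gamma_i\epsilon_i],\qquad |r_i|\le C\big(\gamma^3+\gamma|t_i|+|t_i|^2\big).
$$

Accordingly, $L'(\tilde f)=\Lambda_0+\Lambda_1+\Lambda_2+\Lambda_3$, with

$$
\begin{aligned}
\Lambda_0(v)&=\mathbb E[w_1\zeta_1^\top v_1]+\lambda\int\rho\,\nabla F\cdot\nabla v,\\
\Lambda_1(v)&=\frac1n\sum_iw_i\zeta_i^\top v_i-\mathbb E[w_1\zeta_1^\top v_1],\\
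\Lambda_2(v)&=\frac1n\sum_iw_iZ^{(i)}(x_i)^\top I_iv_i-\int wZ^\top Jv,\\
\Lambda_3(v)&=\frac1n\sum_iw_ir_i^\top v_i .
\end{aligned}
$$

**Step 5: the four terms.**

*The mean.* We have

$$
\mathbb E\big[T[\epsilon,\epsilon]\mid X=x\big]=\tfrac12\nabla_a\|\nabla^2A(a)\|_F^2\big|_{a=f^\star(x)}=-2I(x)b(x).
$$

The term $(I\Gamma)^2\epsilon$ has conditional mean zero. Thus

$$
\mathbb E[\zeta\mid X=x]=I(u-\gamma^2b_2)+O\big(\gamma\,|\Gamma-\gamma\theta^{-1}\mathrm{Id}|\big).
$$

By Lemma 1(b), the error has $L^2$ norm at most $C\gamma\eta+o(\gamma^2)=o(s)$. Hence $\|\Lambda_0-\mathcal R\|_*=o(s)$.

*The independent sum.* The $\zeta_i$ are i.i.d. with $\mathbb E|\zeta_i|^2\le Cs^2$. Point evaluation has squared dual norm at most $CD_1$, by (4). Therefore

$$
\mathbb E\|\Lambda_1\|_*^2\le C\gamma s^2=o(s^2).
$$

*The interaction.* For $i\ne j$, define

$$
H_{ij}(v)=w_iw_j\big(G(x_i,x_j)\xi_j\big)^\top I_iv_i-w_j\int w\,\big(G(\cdot,x_j)\xi_j\big)^\top Jv .
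$$

Then

$$
\Lambda_2(v)=\frac1{n^2}\sum_{i\ne j}H_{ij}(v)-\frac1n\int wZ^\top Jv .
$$

The functional $H_{ij}$ has conditional mean zero given either observation: use $J=qI$ when conditioning on the $j$th, and $\mathbb E[\xi_j\mid x_j]=0$ when conditioning on the $i$th. So $H_{ij}$ and $H_{i'j'}$ are orthogonal in expectation unless $\{i,j\}=\{i',j'\}$. By (4) and Lemma 1(a), $\mathbb E\|H_{12}\|_*^2\le CD_1D_2$. It follows that

$$
\mathbb E\|\Lambda_2\|_*^2\le C\gamma\eta+C\eta/n^2=o(s^2).
$$

*The remainder.* On $\mathcal G$,

$$
\max_i|t_i|\le\|u\|_\infty+\|Z\|_\infty+C\gamma=o(1),
$$

and (10) gives $\|\Lambda_3\|_*^2\le Cn^{-1}\sum_i|r_i|^2$. By (9),

$$
\mathbb E\big[\|\Lambda_3\|_*^2\mathbf 1_{\mathcal G}\big]\le C\gamma^6+o(1)\,\mathbb E|t_1|^2=o(s^2).
$$

Combining these bounds with (11), we obtain

$$
\mathbb E\big[\|\delta\|_\lambda^2\mathbf 1_{\mathcal G}\big]\le C\|\mathcal R\|_*^2+o(s^2). \tag{12}
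$$

Off $\mathcal G$, the functions $\hat f$ and $F$ are bounded and $\|Z\|^2\le CD_2\le Cn$. This event therefore contributes $O(n^{-2})=o(\eta)$ to $\mathbb E\|\delta\|^2$. Equations (8) and (12), with the triangle inequality, prove the proposition. ∎

### A.3 Proof of Theorem 1

Let $P_M$ be the de la Vallée Poussin operator, which multiplies the $k$th cosine coefficient by

$$
\prod_j\min\{1,(2-2k_j/M)_+\}.
$$

Let $P_\infty$ be the identity. These operators map into $V$ and are uniformly bounded in the supremum norm. They satisfy $P_Mh\to h$ uniformly for continuous $h$.

Since $\partial_\nu f^\star=0$, Green's formula shows that $-\Delta f^\star$ has cosine coefficients $\pi^2|k|^2f_k^\star$. Thus $\sum_k|k|^4|f^\star_k|^2<\infty$. Using $\lambda M^2\ge c$, we get

$$
\|P_Mf^\star-f^\star\|=o(\lambda),\qquad \big\|\operatorname{div}\big(\rho\nabla(P_Mf^\star-f^\star)\big)\big\|\to0 .
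$$

Fix $\varepsilon\in(0,1)$, and choose fixed cosine polynomials $p_1,p_2$ with $\|p_j-b_j\|\le\varepsilon$. Take

$$
F=P_Mf^\star+\lambda p_1+\gamma^2p_2 .
$$

For large $n$, this belongs to $V$, and $\|u\|_\infty\to0$. Moreover,

$$
\|u-\lambda b_1-\gamma^2b_2\|\le(\varepsilon+o(1))(\lambda+\gamma^2).
$$

Integration by parts gives

$$
\mathcal R(v)=\int\big[wJ(u-\gamma^2b_2)-\lambda\operatorname{div}(\rho\nabla F)\big]^\top v .
$$

Since $\operatorname{div}(\rho\nabla F)\to wJb_1$ in $L^2$, we have $\|\mathcal R\|_*\le(C\varepsilon+o(1))(\lambda+\gamma^2)$. Proposition 1 now shows that

$$
\Big|\operatorname{MSE}(\hat f)^{1/2}-\big(\|\lambda b_1+\gamma^2b_2\|^2+\mathcal V_n\big)^{1/2}\Big|\le(C\varepsilon+o(1))(\lambda+\gamma^2+\sqrt\eta).
$$

As $\varepsilon$ is arbitrary, the theorem follows. ∎

### A.4 Proof of Theorem 2

Fix a small $\varepsilon>0$. For each face $\Sigma$ of the cube, use coordinates $(t,x')$, where $x'\in\Sigma$ and $t$ is the distance to $\Sigma$. Choose a smooth symmetric matrix function $E$ on $\Sigma$ that is uniformly within $\varepsilon$ of $(J/\theta)^{1/2}$. Choose a smooth function $g$ within $\varepsilon$ of $\partial_\nu f^\star$ in $L^2(\Sigma)$. Define

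$$
U_\Sigma(t,x')=-\sqrt\lambda\,E(x')^{-1}e^{-tE(x')/\sqrt\lambda}g(x'),\qquad U=\sum_\Sigma U_\Sigma .
$$

Then $\lambda\partial_t^2U_\Sigma=E^2U_\Sigma$ and $\partial_tU_\Sigma(0,\cdot)=g$. For $j=0,1,2$, we also have

$$
|\nabla^jU_\Sigma|\le C_\varepsilon\lambda^{(1-j)/2}e^{-ct/\sqrt\lambda},\qquad |\nabla_{x'}U_\Sigma|\le C_\varepsilon\sqrt\lambda\,e^{-ct/\sqrt\lambda}. \tag{13}
$$

**Size of the boundary layer.** Integration in $t$ gives

$$
\|U_\Sigma\|^2=\frac{\lambda^{3/2}}2\Big(\int_\Sigma g^\top E^{-3}g+o(1)\Big),\qquad \|U_\Sigma\|_\lambda\le(C+o(1))\lambda^{3/4}.
$$

By (13), inner products between layers on different faces are $O(\lambda^2)$, and $\int|U|=O(\lambda)$.

**The layer cancels the boundary flux.** In $\mathcal Q(U_\Sigma,v)$, discard the tangential derivatives, replace $\rho$ by $\rho(0,x')$, and replace $wJ$ by $\rho(0,x')E^2$. By continuity and (13), the resulting error is at most $(C\varepsilon+o(1))\lambda^{3/4}\|v\|_\lambda$.

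Integrating the remaining expression by parts in $t$ gives $-\lambda\int_\Sigma\rho\,g^\top v$, plus an exponentially small term from the opposite face. On the other hand, Green's formula gives

$$
\lambda\int\rho\,\nabla f^\star\cdot\nabla v=\lambda\int_{\partial\mathcal X}\rho\,(\partial_\nu f^\star)^\top v+O(\lambda)\|v\| .
$$

The trace inequality states that

$$
\|v\|_{L^2(\partial\mathcal X)}^2\le C\|v\|\,\|v\|_{H^1}\le C\lambda^{-1/2}\|v\|_\lambda^2 .
$$

Summing over the faces, we conclude that

$$
\Big|\mathcal Q(U,v)+\lambda\int\rho\,\nabla f^\star\cdot\nabla v\Big|\le(C\varepsilon+o(1))\lambda^{3/4}\|v\|_\lambda . \tag{14}
$$

**Passing to the model.** For $\psi\in H^1(0,1)$, integration by parts bounds the sum of its squared sine or cosine coefficients above frequency $M/2$ by

$$
CM^{-1}\big(|\psi(0)|^2+|\psi(1)|^2\big)+CM^{-2}\|\psi'\|^2 .
$$

Apply this along coordinate lines to the first derivatives of $h=f^\star+U$. By (13) and $\lambda M^2\to\infty$,

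$$
\|\nabla(h-P_Mh)\|^2\le\frac CM\|\nabla h\|_{L^2(\partial\mathcal X)}^2+\frac C{M^2}\|\nabla^2h\|^2=O\Big(\frac1M+\frac1{M^2\sqrt\lambda}\Big)=o(\sqrt\lambda).
$$

Also $\|h-P_Mh\|\le CM^{-1}\|\nabla(h-P_Mh)\|$. Hence $\|h-P_Mh\|_\lambda=o(\lambda^{3/4})$.

Take $F=P_Mh+\gamma^2p_2$, with $p_2$ as in A.3. Since $\|U\|_\infty\to0$, we have $\|u\|_\infty\to0$. Moreover,

$$
\|u-U-\gamma^2p_2\|_\lambda=o(\lambda^{3/4}).
$$

By (14),

$$
\|\mathcal R\|_*\le(C\varepsilon+o(1))(\lambda^{3/4}+\gamma^2).
$$

The inner product of $U$ with $\gamma^2p_2$ is $O(\lambda\gamma^2)=o(\lambda^{3/2}+\gamma^4)$. Thus $\|u\|^2$ differs from the sum of the first two terms in Theorem 2 by at most $(C\varepsilon+o(1))(\lambda^{3/2}+\gamma^4)$. Apply Proposition 1 and let $\varepsilon\to0$. ∎

### A.5 The constraint in one dimension

Suppose $d=1$, $M=\infty$ and $\lambda\asymp n^{-2/5}$. Use the function $F$ from A.4 with a fixed $\varepsilon$. Equations (4) and (12) give

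$$
\mathbb E\big[\|\hat f-\tilde f\|_\infty^2\mathbf 1_{\mathcal G}\big]=O(D_1\lambda^{3/2})=o(1).
$$

So $\|\hat f\|_\infty<B$ with probability tending to one. On that event, convexity makes $\hat f$ the unconstrained minimizer of $L$.

## B Proofs of the Corollaries

**Corollary 1.** Monotonicity and (3) allow us to replace the sum defining $D_p$ by an integral over $[0,M]^d$, with relative error $O(\sqrt\lambda)$. After rescaling,

$$
D_p\sim(2\pi)^{-d}\lambda^{-d/2}\int_{[-\pi\sqrt\lambda M,\,\pi\sqrt\lambda M]^d}(1+|z|^2)^{-p}\,dz . \tag{15}
$$

As $\lambda M^2\to\infty$, the integral converges for $d<2p$, diverges logarithmically for $d=2p$, and grows as a power for $d>2p$. Evaluating these three cases gives the table.

Regard $D_2$ as a function of $\lambda$, with $M$ held at its given value. The table shows that $D_2(t\lambda)/D_2(\lambda)\to t^{-\bar d/2}$, uniformly for $t$ in compact subsets of $(0,\infty)$. An eigenvalue $\mu$ of $J(x)$ contributes $\mu^{-1}D_2(\lambda\theta/\mu)$ to the integrand of $n\mathcal V_n$. This is asymptotic to $D_2(\lambda)\theta^{-\bar d/2}\mu^{\bar d/2-1}$, uniformly in $x$. Sum over the eigenvalues and integrate. ∎

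**Corollary 2.** Here $b_1=\theta b_0$, so the limits follow from Theorem 1 and Corollary 1.

In case (i), differentiating $\Phi$ gives the stated minimizer. In case (ii), the derivative has the sign of

$$
|b_0|^2t^6-\kappa|b_0||b|\cos\alpha\;t^3-2\kappa^2|b|^2 .
$$

This quadratic in $t^3$ has exactly one positive root, which gives the stated value. In the excluded cases, where $b_0=0$ or, in (ii), $b=0$, the function $\Phi$ is monotone in $t$.

The integral of the pointwise infimum is clearly a lower bound. For the converse, first restrict $t$ to $[\varepsilon,1/\varepsilon]$. The pointwise minimizer on this interval can be chosen measurably, by truncating the formula or taking an endpoint. Approximate it almost everywhere by continuous functions with values in the same interval. Since $\Phi\le C_\varepsilon(1+|b_0|^2)$ there, dominated convergence applies. Finally, let $\varepsilon\to0$, using the integrable bound $\Phi(x,1)$ on the restricted minimum. ∎

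**Corollary 3.** Linear independence and Theorem 1 give

$$
\operatorname{MSE}(\hat f)\asymp\lambda^2+\eta+\gamma^4 .
$$

By (15), the orders in the table of Corollary 1 hold throughout Assumption 2, provided $\log(\lambda M^2)$ is replaced by $\log(2+\lambda M^2)$.

The arithmetic–geometric mean inequality gives

$$
\lambda^2+\eta\gtrsim n^{-4/(d+4)}\quad(d\le3),\qquad \lambda^2+\eta\gtrsim(M^{d-4}/n)^{1/2}\quad(d\ge5).
$$

For $d=4$ and $\lambda\ge n^{-1/4}$, the condition $\beta>1/2$ implies $\log(2+\lambda M^2)\asymp\log n$. Hence $\lambda^2+\eta\gtrsim(n^{-1}\log n)^{1/2}$. For smaller $\lambda$, the same bound holds because $\eta$ decreases in $\lambda$.

For $d\ge3$, we also have

$$
\lambda^2+\gamma^4\asymp\lambda^2+\Big(\frac{M^{d-2}}{n\lambda}\Big)^4\gtrsim\Big(\frac{M^{d-2}}n\Big)^{4/3}.
$$

This proves the lower bounds.

Now take $\lambda=R_n^{1/2}$. The restrictions on $\beta$ imply that $R_n$ decays polynomially and that $\lambda M^2\to\infty$. Substitution gives $\eta+\gamma^4\lesssim R_n$, and in particular $\gamma\log n\to0$. Assumption 2 therefore holds, and the lower bound is attained. Equating the powers of $n$ in the two entries of each maximum gives the critical exponents. ∎
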